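\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sph}{\mathbb{S}^{d-1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\operatorname{tr}}

\title{Memorization by SGD with Constant-Factor Over-Parameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient methods are known to memorize $m=d^c$ random points in $\sph$ using depth two networks with $\tilde O(m/d)$ hidden neurons. These results lose logarithmic factors. They also either inflate the output weights until the network is effectively linear, or treat a single gradient step for a restricted family of activations.

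We prove two improvements, for every $c>1$ and a class of activations that includes the ReLU. First, in the setting of Daniely (2019), SGD memorizes all $m$ points, under every labeling, with $O(m/d)$ neurons. Second, starting from the \emph{standard} Xavier initialization, SGD on the hidden layer memorizes any fixed fraction $1-\epsilon$ of the points with $O_\epsilon(m/d)$ neurons.
\end{abstract}

\tableofcontents

\section{Introduction}

How large must a network be for a gradient method to fit a given sample? We study this question for $m=d^c$ uniform points in $\sph$ and networks
\[
h_{W,u}(x)=\sum_j u_j\sigma(\ip{w_j,x}).
\]
Counting parameters suggests that about $m/d$ neurons are needed. Experiments suggest that a constant multiple of this number is enough \cite{OS}. Daniely \cite{D19} proved that SGD succeeds with $\tilde O(m/d)$ neurons, provided that the neurons are initialized in cancelling pairs with very large output weights. This forces training into the lazy regime \cite{COB}, where the network agrees with its linearization. He left open the case of the standard Xavier initialization. We address both the logarithmic factors and the initialization.

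\paragraph{Perfect memorization}
Two later works refined the analysis of the linearized network. Bubeck, Eldan, Lee and Mikulincer \cite{BELM} reach relative squared error $\epsilon$ with $O(\frac md\log\frac1\epsilon)$ neurons, which gives $O(\frac md\log m)$ for fitting every sign. Montanari and Zhong \cite{MZ} determine the least eigenvalue of the neural tangent kernel matrix when the width exceeds $m/d$ by a poly-logarithmic factor. See \cite{SJL} for an earlier bound at width $\Omega(d)$, and \cite{BAM} for deep networks.

We show that the least eigenvalue is bounded below by a constant already at width $O(m/d)$, which is optimal up to a constant factor. Consequently, the algorithm of \cite{D19} memorizes \emph{all} the points with $O(m)$ parameters.

\paragraph{Standard initialization}
Less is known when the output weights have their usual size. Oymak and Soltanolkotabi \cite{OS} train the hidden layer to zero loss, using order $m^2$ parameters for smooth activations and more for the ReLU. The analyses in \cite{Song,Tsipory} train both layers and use more than $m$ neurons. The closest result is \cite{D20}, where one full-batch step from an orthogonal initialization memorizes all points with $O(m\log^4d)$ parameters. It requires $m\le d^2$ and $\E_{X\sim N(0,1)}\sigma'(X)=0$, and it leaves SGD and the ReLU as open questions.

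We show that SGD on the hidden layer, started from the standard Xavier initialization, memorizes a $1-\epsilon$ fraction of the points in polynomial time with $\poly(1/\epsilon)\cdot m$ parameters. This holds for every $c>1$ and covers the ReLU. As in \cite{OS,D20}, the output layer is not trained. Unlike those papers, this second result does not reach zero training error.

\paragraph{Technical Contribution}
Following \cite{D19}, we test the gradient against a vector built from a Hermite polynomial of high degree. We feed only half of the input coordinates to the polynomial, and take the direction of the vector from the other half. The test vector is then conditionally Gaussian, and the matrix inequality of \cite{BBvH} gives the eigenvalue bound without logarithms.

Under the standard initialization we must allow each neuron to move by a constant fraction of its norm. We prove a lower bound on the gradient that holds throughout this region. The obstacle is the population part of the gradient, which can be much larger than the sampling noise and might cancel it. We show that the population part is close to a piecewise polynomial map of constant degree with few pieces. B\'ezout's theorem then shows that a small move cannot align such a map with a Gaussian vector. This last step adapts the method used to bound volumes of tubes around algebraic varieties \cite{Wongkew,Lotz}.

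\section{Preliminaries}

\subsection{Notation}
Fix $c>1$ and let $m=\lceil d^c\rceil$, with $d$ sufficiently large. The points $x_1,\ldots,x_m$ are independent and uniform in $\sph$, and $\E_x$ denotes expectation over a fresh uniform point. The norm $\|\cdot\|$ is Euclidean, also for matrices and tensors, and $\|\cdot\|_\op$ is the spectral norm. We write $\hat w=w/\|w\|$ and
\[
\Omega=\{w\in\R^d:\sqrt d/2\le\|w\|\le2\sqrt d\}.
\]
The letter $C$ denotes positive constants that depend only on $c$ and $\sigma$. The notation $\tilde O$ hides powers of $\log d$, and w.h.p.\ means with probability $1-d^{-\Omega(1)}$.

\subsection{Neural network learning}
As in \cite{D19}, an activation $\sigma$ is \emph{decent} if it is continuous, and outside a finite set of \emph{kinks} it is twice differentiable with $|\sigma'|,|\sigma''|\le M$. At a kink, $\sigma'$ is given any fixed value in $[-M,M]$. Throughout, $\sigma$ is decent and not affine.

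Given labels $y_i\in\{\pm1\}$, a function $h$ \emph{memorizes} the $i$th example if $y_ih(x_i)>0$. Its loss on that example is $\ell(y_ih(x_i))$, where $\ell(t)=\max(0,1-t)$ (hinge) or $\ell(t)=\log(1+e^{-t})$ (logistic).

\emph{SGD} has a learning rate $\eta$, a batch size $b$ and a number of steps $T$. Each step draws $b$ independent uniform indices from $[m]$, and subtracts from the trained weights $\eta$ times the gradient of the average loss on the batch. The output is chosen uniformly from the first $T$ iterates. We consider two setups.
\begin{itemize}
\item \emph{The paired setup} is that of \cite{D19}. There are $2q$ neurons in $q$ independent pairs. The neurons of a pair share a standard Gaussian weight vector, and have output weights $B$ and $-B$. Both layers are trained.
\item \emph{The standard setup} has $q$ neurons with independent $w_j\sim N(0,I_d)$ and $u_j\sim N(0,1/q)$. Only $W$ is trained. After rescaling the inputs to norm $\sqrt d$, this is the usual Xavier initialization with variances $1/d$ and $1/q$.
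\end{itemize}

\subsection{The Neural Tangent Kernel}
For $W=(w_1,\ldots,w_n)$ let
\[
\psi(w,x)=\sigma'(\ip{w,x})x,\qquad \Psi_W(x)=n^{-1/2}\big(\psi(w_1,x),\ldots,\psi(w_n,x)\big)\in\R^{nd}.
\]
The Gram matrix of $\Psi_W(x_1),\ldots,\Psi_W(x_m)$ is the hidden-layer part of the neural tangent kernel matrix \cite{JGH}. We write $\omega=(\omega_1,\ldots,\omega_n)$ for independent standard Gaussian weights, and set $\kappa=m/(nd)$.

\subsection{Hermite and Gegenbauer polynomials}
Let $h_l$ be the orthonormal Hermite polynomials. For unit vectors $e,e'$ we have $\E\, h_l(\ip{\omega_1,e})h_k(\ip{\omega_1,e'})=\delta_{lk}\ip{e,e'}^l$. Write $\sigma'=\sum_la_lh_l$. Since $\sigma'$ is bounded and not constant, it is not a polynomial. We can therefore fix $p\ge2c$ with $a_p\ne0$.

We use the following facts on spherical harmonics \cite{AH}. Let $N_l\ge\binom dl$ be the dimension of the harmonics of degree $l$, and let $G_l$ be the Gegenbauer polynomial with $G_l(1)=1$. The functions $\sqrt{N_l}G_l(\ip{e,\cdot})$ form an orthonormal basis for the functions of $\ip{e,x}$. If $F_l$ is the degree $l$ component of $F$, then
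\begin{equation}\label{eq:FH}
\E_xF(x)G_l(\ip{e,x})=F_l(e)/N_l .
\end{equation}
A harmonic of degree $l$ has the form $Y(x,\ldots,x)$ for a symmetric traceless tensor $Y$, and its squared $L^2$ norm is $l!\,\|Y\|^2/\prod_{i=0}^{l-1}(d+2i)$. Finally, $G_l(t)=\E(t+\mathrm i\sqrt{1-t^2}\,\xi)^l$, where $\xi$ is a coordinate of a uniform point in $\mathbb S^{d-2}$. Splitting according to whether $|\xi|\le1/2$ gives
\begin{equation}\label{eq:decay}
|G_l(t)|\le2^{-l/2}+e^{-d/C}\qquad\text{for }|t|\le1/2 .
\end{equation}

\subsection{Concentration inequalities}
Besides textbook tools we use three results. Their constants are universal, except for $C_\alpha$.

\begin{fact}[{\cite[Corollary 2.2 and Lemma 2.5]{BBvH}}]\label{f:gauss}
Let $A$ have at most $D$ rows and at most $D$ columns. Suppose that its rows are independent centered Gaussian vectors with covariances $\Sigma_i$. With probability at least $1-1/D$,
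\[
\|A\|_\op^2\le C\Big(\max_i\tr\Sigma_i+\Big\|\sum_i\Sigma_i\Big\|_\op+\log^3(D)\max_i\|\Sigma_i\|_\op\Big).
\]
\end{fact}

\begin{fact}[{Rudelson; see \cite[Theorem 5.48]{V}}]\label{f:rud}
Let $A\in\R^{m\times n}$ have i.i.d.\ rows $A_i$ with second moment matrix $\Sigma$, and let $\delta^2=C\log(m)\,\E\max_i\|A_i\|^2/m$. Then $\E\|A^TA/m-\Sigma\|_\op\le\max(\delta\|\Sigma\|_\op^{1/2},\delta^2)$.
\end{fact}

\begin{fact}[{\cite[Theorem 4]{Ad}}]\label{f:ad}
Let $\xi_j$ be independent centered random vectors, $Z=\|\sum_j\xi_j\|$ and $v=\sup_{\|e\|=1}\sum_j\E\ip{e,\xi_j}^2$. If $0<\alpha\le1$ and $\E\exp((\max_j\|\xi_j\|/R)^\alpha)\le2$, then
\[
\Pr(Z\ge2\E Z+t)\le e^{-t^2/(4v)}+3e^{-(t/(C_\alpha R))^\alpha}.
\]
\end{fact}

\section{Results}

\subsection{Perfect memorization}

\begin{theorem}\label{t:eig}
There are $K,\lambda>0$, depending only on $c$ and $\sigma$, such that if $n\ge Km/d$, then w.h.p.\ all eigenvalues of the Gram matrix of $\Psi_\omega(x_1),\ldots,\Psi_\omega(x_m)$ are at least $\lambda$.
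\end{theorem}

The matrix is singular for $n<m/d$, so only the constant $K$ can be improved.

\begin{theorem}\label{t:perfect}
Consider the paired setup with the hinge loss and $q=\lceil Km/d\rceil$. For every $T$ there are $B=\poly(m,T)$ and $\eta>0$ such that the following holds w.h.p.\ over the points and the initialization. For every labeling and every batch size, the expected fraction of examples that the output of SGD fails to memorize is at most $Cm/T$.

In particular, for $T=\lceil m^2\log m\rceil$, all examples are memorized with probability $1-o(1)$.
\end{theorem}

For error $\epsilon$ this takes $O(m/d)$ neurons and $O(m/\epsilon)$ steps. The memorization theorem of \cite{D19} takes $\tilde O(m/d)$ neurons and $\tilde O(m/\epsilon^2)$ steps, and assumes random labels.

\subsection{Memorization from the standard initialization}

\begin{theorem}\label{t:xavier}
Consider the standard setup with the logistic loss, any batch size $b$, and any labels that are independent of the points and the initialization. There is $K'$, depending only on $c$ and $\sigma$, such that the following holds. Let $1/\log d\le\epsilon\le1/2$ and
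\[
K'\epsilon^{-46}\,\frac md\le q\le\frac m{\sqrt d}.
\]
There are $\eta>0$ and $T=\poly(m)$ such that, with probability at least $1-\epsilon$, the output of SGD memorizes at least $(1-\epsilon)m$ examples. If $\sigma$ has no kinks, one can take $T=O\big(\epsilon^{-6}(\frac md+\frac{m^2}{db})\big)$.
\end{theorem}

We have not optimized the exponents. For fixed $\epsilon$, a network with $O(m)$ parameters suffices. With $\tilde O(m)$ parameters, a $1-o(1)$ fraction is memorized with probability $1-o(1)$.

\subsection{Open Questions}
We do not know whether $O(m/d)$ neurons suffice for \emph{perfect} memorization in the standard setup, or whether $\tilde O(m)$ steps with $b=1$ are enough there. It also remains open to train both layers at the same rate from the standard initialization, and to extend the kernel learning results of \cite{D19} to that initialization. Finally, does Theorem \ref{t:eig} hold for every $K>1$?

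\section{Proofs}

\subsection{Reduction to the kernel matrix -- proof of Theorem \ref{t:perfect}}

We assume Theorem \ref{t:eig} and run the perceptron argument \cite{Nov}. Let $(W^t,u^t)$ be the iterates and $\Psi_i=\Psi_{W^1}(x_i)$. Duplicating neurons does not change the Gram matrix. Hence w.h.p., for every labeling, there is $U^*$ with $\ip{U^*,\Psi_i}=3y_i$ for all $i$ and $\|U^*\|^2\le9m/\lambda$. Also w.h.p., every $\ip{w_j^1,x_i}$ has absolute value at most $m$ and distance at least $m^{-3}$ from the kinks.

Take $\eta=1/(2qB^2M^2)$, with $B$ a large enough polynomial in $m$ and $T$. By induction, each step moves $w_j$ by at most $C/B$ and $u_j$ by at most $Cm/B^2$, so no kink is crossed. Let $U^t$ have blocks $\sqrt{2q}\,u_j^1(w_j^t-w_j^1)$. The initial network is identically zero, so Taylor's theorem gives, up to errors of size $\poly(m,T)/B$,
\[
h_{W^t,u^t}(x_i)\approx\ip{U^t,\Psi_i},\qquad U^{t+1}\approx U^t+\frac1{M^2b}\sum_{i\in\text{batch}}\alpha_iy_i\Psi_i .
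\]
Here $\alpha_i\in[0,1]$ equals $1$ if the margin $y_ih_{W^t,u^t}(x_i)$ is below $1$, and $0$ if it is above $1$. Let $\bar\alpha_t$ be its average on the batch. Whenever $\alpha_i>0$ we have $y_i\ip{U^*-U^t,\Psi_i}\ge2$, up to the same error. Since $\|\Psi_i\|\le M$,
\[
\|U^{t+1}-U^*\|^2\le\|U^t-U^*\|^2-3\bar\alpha_t/M^2+1/T .
\]
Thus $\sum_{t\le T}\bar\alpha_t\le Cm$. Given the $t$th iterate, the expectation of $\bar\alpha_t$ is at least the fraction of examples that it does not memorize. The last claim of the theorem follows from Markov's inequality. \qed

\subsection{Gaussian test vectors -- proof of Theorem \ref{t:eig}}\label{s:test}

Assume for now that $m/d\le n\le m/\sqrt d$. Write $x_i=x_i'+x_i''$, where $x_i'$ is supported on the first $\lceil d/2\rceil$ coordinates and $x_i''$ lies in the span $E$ of the other coordinates. Let $\varrho_i$ be independent copies of the norm of a standard Gaussian vector in $E$, and put
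\[
e_i=x_i'/\|x_i'\|,\qquad g_i=\varrho_i\,x_i''/\|x_i''\| .
\]
Then $g_i$ is a standard Gaussian vector in $E$, independent of $e_i$. Let $H\in\R^{m\times n}$ have entries $H_{ij}=h_p(\ip{\omega_j,e_i})$, rows $H_i$ and row averages $\bar H_i$. The test vectors are
\[
V_i=(nd)^{-1/2}(H_{i1}g_i,\ldots,H_{in}g_i)\in\R^{nd}.
\]
They satisfy
\begin{equation}\label{eq:Z}
\ip{V_i,\Psi_\omega(x)}=Z_i(x)\frac{\ip{g_i,x}}{\sqrt d},\qquad Z_i(x)=\frac1n\sum_jH_{ij}\sigma'(\ip{\omega_j,x}).
\end{equation}
Over the choice of $\omega$, the variable $Z_i(x)$ has mean $a_p\ip{e_i,x}^p$ and variance at most $M^2/n$. Set $\beta=2^{-p/2-1}a_p$.

\begin{lemma}\label{l:H}
W.h.p.\ $\|H\|_\op^2\le Cm$, and the following hold uniformly in $i$:
\begin{enumerate}
\item $\|H_i\|^2\le2n$, $|\bar H_i|=\tilde O(n^{-1/2})$, and $\ip{V_i,\Psi_\omega(x_i)}=\beta+o(1)$.
\item $\sum_k\bar Z_{ik}^2\le Cm/n$, where $\bar Z_{ik}=\frac1n\sum_j(H_{ij}-\bar H_i)\sigma'(\ip{\omega_j,x_k})$.
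\end{enumerate}
\end{lemma}

\begin{proof}
Given $\omega$, the rows of $H$ are i.i.d. Let $\Sigma$ be their second moment matrix. W.h.p.\ all $\omega_j$ lie in $\Omega$, and then $\Sigma_{jj}\le C$. For $j\ne l$ we have $\E\Sigma_{jl}^2=\E\ip{e_1,e_2}^{2p}\le Cd^{-p}$, and $n^2d^{-p}\le C/d$. Hence $\|\Sigma\|_\op\le C$ w.h.p. Since $\E\max_i\|H_i\|^2=\tilde O(n)=\tilde O(m/\sqrt d)$, Fact \ref{f:rud} and Markov's inequality give the bound on $\|H\|_\op$.

Let $D_{kj}=\sigma'(\ip{\omega_j,x_k})-a_0$, and let $\bar D_k$ be its average over $j$. By Fact \ref{f:ad} in dimension one, w.h.p.\ all the averages $\bar H_i$, $\|H_i\|^2/n$, $Z_i(x_i)$ and $\bar D_k$ are within $\tilde O(n^{-1/2})$ of their means over $\omega$. Also, w.h.p.\ all of $\|x_i'\|$, $\|x_i''\|$ and $\varrho_i/\sqrt d$ equal $2^{-1/2}+o(1)$. With \eqref{eq:Z}, this proves item 1.

For item 2, note that $\bar Z_{ik}=\frac1n\sum_jH_{ij}D_{kj}-\bar H_i\bar D_k$. The last term contributes $\tilde O(m/n^2)$ to the sum of squares. Condition on points with $|\ip{x_i,x_k}|,|\ip{e_i,x_k}|\le d^{-2/5}$ for all $i\ne k$, which holds w.h.p. Fix $i$, and let $D_j=(D_{kj})_k$ and $\xi_j=H_{ij}D_j\in\R^m$. These vectors are i.i.d.\ and satisfy $\|\xi_j\|\le2M\sqrt m\,|H_{ij}|$. Their mean $(a_p\ip{e_i,x_k}^p)_k$ has norm at most $C$.

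The Hermite expansion gives $|\E D_{kj}D_{lj}|\le M^2|\ip{x_k,x_l}|$. So for a unit vector $r$ we have $\E\ip{r,D_j}^2\le Cmd^{-2/5}$, and
\[
\E\ip{r,\xi_j}^2\le C\big(\E\ip{r,D_j}^4\big)^{1/2}\le C\big(m\,\E\ip{r,D_j}^2\big)^{1/2}\le Cmd^{-1/5}.
\]
Apply Fact \ref{f:ad} to $\xi_j-\E\xi_j$, with $\alpha=2/p$, $R=\tilde O(\sqrt m)$ and $t=\sqrt{mn}$. It gives $\|\sum_j\xi_j\|\le C\sqrt{mn}$, except with probability $\exp(-d^{\Omega(1)})$. A union bound over $i$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:eig}]
It suffices to treat $n=\lceil Km/d\rceil$. For larger $n$, split the neurons into groups of this size. W.h.p.\ at least half of the groups satisfy the conclusion, so we lose only a factor of $4$ in $\lambda$. The constants below do not depend on $K$. Write $\Psi_k=\Psi_\omega(x_k)$.

Given $H$, the $V_i$ are independent centered Gaussians with covariances $H_iH_i^T\otimes I_E/(nd)$. By Lemma \ref{l:H}, these have trace at most $2$ and norm at most $2/d$, and their sum has norm at most $C\kappa$. By Fact \ref{f:gauss} with $D=m^2$, w.h.p.
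\begin{equation}\label{eq:Vnorm}
\Big\|\sum_ir_iV_i\Big\|\le C\|r\|\qquad\text{for all }r\in\R^m .
\end{equation}

We handle the products $\ip{V_i,\Psi_k}$ with $i\ne k$ by decoupling \cite{BT}. Fix $I\subseteq[m]$. Let $\Phi$ be the matrix with rows $\Psi_k$ for $k\notin I$, and let $\Pi=(\mathrm{Id}+\Phi\Phi^T)^{-1/2}\Phi$. Then $\|\Pi v\|\le\min(\|v\|,\|\Phi v\|)$ for all $v$. Let $A_I$ be the matrix with rows $\Pi V_i$ for $i\in I$.

Condition on $\omega$, on all the $e_i$, and on $x_k$ for $k\notin I$. The rows of $A_I$ are then independent centered Gaussians. As $\Pi$ is a contraction, w.h.p.\ their covariances have norm at most $2/d$, and their sum has norm at most $C\kappa$. To bound their traces, split $H_i$ into its constant part and its centered part. Using $\|\Pi v\|\le\|v\|$ for the first and $\|\Pi v\|\le\|\Phi v\|$ for the second, we get w.h.p.
\[
\E_{g_i}\|\Pi V_i\|^2\le2\bar H_i^2+\frac2d\sum_{k\notin I}\bar Z_{ik}^2\le C\kappa+o(1)\qquad\text{for all }i\in I.
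\]
Fact \ref{f:gauss} now gives $\|A_I\|_\op^2\le C\kappa+o(1)$ w.h.p., with a failure probability bounded uniformly in $I$. Under \eqref{eq:Vnorm} we also have $\|A_I\|_\op\le C$ for every $I$. By Markov's inequality, w.h.p.\ $\E_I\|A_I\|_\op^2\le C\kappa+o(1)$, where $I$ is a uniformly random subset.

Let $r$ be any unit vector and $s=\|\sum_kr_k\Psi_k\|$. Since $\E_I\|\sum_{k\notin I}r_k\Psi_k\|^2\le s^2+M^2$,
\begin{align*}
\Big|\sum_{i\ne k}r_ir_k\ip{V_i,\Psi_k}\Big|
&=4\Big|\E_I\Big\langle\sum_{i\in I}r_iV_i,\sum_{k\notin I}r_k\Psi_k\Big\rangle\Big|\\
&\le4\,\E_I\Big[\|A_I\|_\op\Big(1+\Big\|\sum_{k\notin I}r_k\Psi_k\Big\|^2\Big)^{1/2}\Big]\le C(\sqrt\kappa+o(1))(1+s).
\end{align*}
The terms with $i=k$ sum to $\beta+o(1)$. By \eqref{eq:Vnorm}, the sum over all $i,k$ is at most $Cs$ in absolute value. Therefore
\[
|\beta|-o(1)\le Cs+C(\sqrt\kappa+o(1))(1+s).
\]
As $\kappa\le1/K$, a large enough $K$ forces $s\ge1/C$.
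\end{proof}

The same vectors give an approximate interpolant that is close to a Gaussian vector. We will need this for Theorem \ref{t:xavier}.

\begin{lemma}\label{l:V}
Fix the labels and let $V=\beta^{-1}\sum_iy_iV_i$.
\begin{enumerate}
\item $\E(\ip{V,\Psi_\omega(x_k)}-y_k)^2\le C\kappa+d^{-\Omega(1)}$ for every $k$, and $\E\,\E_x\ip{V,\Psi_\omega(x)}^2\le C\kappa$.
\item There are independent standard Gaussian vectors $\gamma_1,\ldots,\gamma_n$ in $E$, independent of $\omega$, such that $V^0=\frac{\sqrt\kappa}\beta(\gamma_1,\ldots,\gamma_n)$ satisfies $\E\|V-V^0\|^2\le Cm/\sqrt d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use \eqref{eq:Z} with $x=x_k$. The term $i=k$ is within $d^{-\Omega(1)}$ of $y_k$ in $L^2$. The other $g_i$ are centered and independent given $\omega$, $x_k$ and all the $e_i$. So the sum of the other terms has second moment at most $\frac{Cm}d(1/n+d^{-p})\le C\kappa$. For a fresh $x$, this bound applies to the whole sum.

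For item 2, view $V$ as the $n\times d$ matrix $H^T\Gamma/(\beta\sqrt{nd})$, where $\Gamma$ has rows $y_ig_i$. Take a polar decomposition $H=O(H^TH)^{1/2}$ with $O^TO=\mathrm{Id}$, and let $\gamma_j$ be the rows of $O^T\Gamma$. Since $\Gamma$ is independent of $(\omega,H)$, they have the stated law. Moreover,
\[
\E\|V-V^0\|^2\le\frac Cn\E\|H-\sqrt m\,O\|^2\le\frac C{nm}\E\|H^TH-m\,\mathrm{Id}\|^2 .
\]
An off-diagonal entry of $H^TH$ has second moment $\sum_{i,k}\E\ip{e_i,e_k}^{2p}\le Cm$. A diagonal entry has mean $m$. Since $h_p^2-1$ is even and centered, its variance is at most $C\sum_{i,k}\E\ip{e_i,e_k}^2\le Cm^2/d$. Hence $\E\|V-V^0\|^2\le C(n+m/d)\le Cm/\sqrt d$.
\end{proof}

\subsection{Reduction to a gradient lower bound -- proof of Theorem \ref{t:xavier}}

Call a pair $(J,W)$ \emph{$\rho$-admissible} if $J\subseteq[n]$, $|J|\ge(1-\rho)n$, and $\|w_j-\omega_j\|\le\rho\sqrt d$ for all $j\in J$. Let $\Psi_W^J$ be $\Psi_W$ with the blocks outside $J$ replaced by zero.

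\begin{theorem}\label{t:land}
Fix the labels. Let $\log^{-15}d\le\rho\le1/10$ and $m/(\rho d)\le n\le m/\sqrt d$. With probability at least $1-C\rho^{1/14}$, every $\rho$-admissible $(J,W)$ and every $\alpha\in[0,1]^m$ satisfy
\[
\Big\|\sum_i\alpha_iy_i\Psi^J_W(x_i)\Big\|\ge\frac{\sum_i\alpha_i-\rho^{1/14}m}{C\sqrt m}.
\]
\end{theorem}

We prove this in the remaining sections. Here we deduce Theorem \ref{t:xavier}, conditioning on the labels. Let $\rho=(\epsilon/C_1)^{14}$ and $\tau=C_1\epsilon^{-3}$ for a large constant $C_1$, and let $n=\lceil q/4\rceil$. Let $\mathcal E$ be the following event, which depends only on the points and the initialization.
\begin{itemize}
\item $\|u\|\le2$, all $\|w_j^1\|\ge0.9\sqrt d$, and $\|\sum_ix_ix_i^T\|_\op\le Cm/d$.
\item The conclusion of Lemma \ref{l:slab} below holds with $N=m$.
\item At least $n$ neurons have $u_j^2\ge1/q$, and the first $n$ of them, called \emph{selected}, satisfy the conclusion of Theorem \ref{t:land}.
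\end{itemize}
Since $\Pr(u_j^2\ge1/q)>0.3$ and $u$ is independent of $W^1$, we have $\Pr(\mathcal E)\ge1-\epsilon/3$.

Let $F(W)=\sum_i\ell(y_ih_{W,u}(x_i))$ and $\alpha_i=-\ell'(y_ih_{W,u}(x_i))\in[0,1]$. Define $\Delta=(\Delta_j)_j$ by
\[
\Delta_j=u_j\sum_i\alpha_iy_i\psi(w_j,x_i).
\]
Take $\eta=m\mu$ and $T=\lceil\tau/\mu\rceil$, where $\mu$ is chosen below. A step of SGD adds $\mu$ times an unbiased estimate of $\Delta$. On $\mathcal E$, this estimate has norm at most $Cm$ and variance at most $Cm^2/b$. At initialization, $\E F(W^1)\le Cm$.

Let $\nu=m^{-4}$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $[0,\nu]$ and $1$ on $[2\nu,\infty)$, with $\chi'\le C/\nu$ and $|\chi''|\le C/\nu^2$. Write $\chi_j=\chi(\|w_j\|)$.

\begin{lemma}\label{l:descent}
Let $\mathcal D=\mu\sum_{t\le T}\sum_j\chi_j^t\|\Delta_j^t\|^2$. If $\mu=m^{-11}$, then $\E[\mathcal D1_{\mathcal E}]\le Cm$. If $\sigma$ has no kinks, the same holds for $\mu=\min(\frac d{Cm},\frac{db}{\tau m^2})$.
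\end{lemma}

\begin{proof}
Condition on points and an initialization in $\mathcal E$. Without kinks, $\nabla F=-\Delta$ is $Cm/d$-Lipschitz. A step therefore changes $F$, in expectation, by at most $-\frac\mu2\|\Delta\|^2+C\mu^2m^3/(db)$. Summing over $t$ and using $F\ge0$ gives the claim.

In general we use a smoothed loss as the potential. Let $\tilde\sigma(t)$ be the average of $\sigma$ over $[t-\nu^2,t+\nu^2]$. Define $\tilde F$ like $F$, with $\sigma(\ip{w,x})$ replaced by
\[
\varphi(w,x)=\sigma(0)+\chi(\|w\|)\big(\tilde\sigma(\ip{w,x})-\sigma(0)\big).
\]
This changes each network output by at most $C\sqrt q\,\nu$, and $\nabla\tilde F$ is $Cm/\nu^2$-Lipschitz. For $|t|\le2\nu$ we have $\tilde\sigma(t)-\sigma(0)=t\sigma'(t)+O(\nu^2)$, because the only possible kink in this interval is $0$. Hence
\[
\nabla_w\varphi=\big(\chi\,\mathrm{Id}+\chi'\|w\|\hat w\hat w^T\big)\psi(w,x)+\chi\cdot(\tilde\sigma'-\sigma')(\ip{w,x})\,x+O(\nu).
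\]
The matrix in the first term does not depend on $x$, and it is at least $\chi\,\mathrm{Id}$. The second term is $O(\nu^2)$ unless $\|w\|\ge\nu$ and $\ip{w,x}$ is within $\nu^2$ of a kink. The exceptional points $x$ lie in $O(1)$ slabs of half-width at most $\nu$, so Lemma \ref{l:slab} applies to them. We obtain
\begin{align*}
\ip{-\nabla\tilde F,\Delta}&\ge\sum_j\chi_j\Big(\|\Delta_j\|^2-C|u_j|\sqrt{d\log d}\,\|\Delta_j\|\Big)-Cm^2\sqrt q\,\nu\\
&\ge\frac12\sum_j\chi_j\|\Delta_j\|^2-Cd\log d .
\end{align*}
So a step changes $\tilde F$, in expectation, by at most $-\frac\mu2\sum_j\chi_j\|\Delta_j\|^2+C\mu d\log d+C\mu^2m^{11}$. Over $T$ steps, the last two terms add up to at most $C\tau d\log d\le m$. Since $\tilde F\ge0$ and $\tilde F(W^1)\le F(W^1)+1$, the claim follows.
\end{proof}

Say that neuron $j$ \emph{escapes} if $\|w_j^t-w_j^1\|>\rho\sqrt d$ for some $t\le T$. On $\mathcal E$ we have $\chi_j=1$ until it first escapes. Let $\mathcal M_j$ be the largest norm attained by the martingale part of $w_j^t-w_j^1$. An escaping neuron satisfies
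\[
\rho\sqrt d\le\mu\sum_{t\le T}\chi_j^t\|\Delta_j^t\|+\mathcal M_j .
\]
By Cauchy--Schwarz, at most $C(\tau\mathcal D+\sum_j\mathcal M_j^2)/(\rho^2d)$ neurons escape. By Doob's inequality, $\E[1_{\mathcal E}\sum_j\mathcal M_j^2]\le C\tau\mu m^2/b\le Cm$. Hence the probability that $\mathcal E$ holds and more than $\rho n$ neurons escape is at most $C\tau m/(\rho^3nd)$. This is at most $\epsilon/3$ when $K'$ is large.

Suppose that $\mathcal E$ holds and at most $\rho n$ neurons escape. Let $J$ be the set of selected neurons that do not escape. If the $t$th iterate fails on more than $\epsilon m$ examples, then $\sum_i\alpha_i\ge\epsilon m/2$, and Theorem \ref{t:land} gives
\[
\sum_j\chi^t_j\|\Delta^t_j\|^2\ge\frac nq\Big\|\sum_i\alpha_iy_i\Psi^J_{W^t}(x_i)\Big\|^2\ge\frac{\epsilon^2m}C .
\]
The fraction of such times is therefore at most $C\mathcal D/(\tau\epsilon^2m)$. By Lemma \ref{l:descent}, this case adds at most $C/(\tau\epsilon^2)\le\epsilon/3$ to the failure probability. The three contributions sum to at most $\epsilon$. \qed

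\subsection{Population gradients and polynomial maps}

Let $\mathcal F$ be the set of measurable functions $f:\sph\to[-1,1]$, and define
\[
P_f(w)=\sqrt m\,\E_xf(x)\psi(w,x).
\]
We show that there are few essentially different maps $P_f$, that each is close to a piecewise polynomial map, and that polynomial maps cannot be aligned with Gaussian noise. The first lemma uses Dudley's sampling argument for packing numbers \cite{Dud}.

\begin{lemma}\label{l:net}
For $d^{-1/4}\le\theta\le1$ there is $\mathcal F_\theta\subseteq\mathcal F$, of size at most $e^{Cm/\theta^2}$, such that every $f\in\mathcal F$ has some $f'\in\mathcal F_\theta$ with $\sup_{w\in\Omega}\|P_f(w)-P_{f'}(w)\|\le\theta$.
\end{lemma}

\begin{proof}
Let $N=\lceil C_2m/\theta^2\rceil$. Draw independent uniform $z_1,\ldots,z_N\in\sph$ and $t_1,\ldots,t_N\in[-1,1]$, and let $s_i(f)=\mathrm{sign}(f(z_i)-t_i)$. Then $\frac{\sqrt m}N\sum_is_i(f)\psi(w,z_i)$ has mean $P_f(w)$. By symmetrization and Lemma \ref{l:rad} below, its expected maximal error over $\Omega$ is at most $C\sqrt{m/N}$, which is at most $\theta/4$ for large $C_2$.

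Take any finite family in $\mathcal F$ whose pairwise distances, in the sense of the lemma, exceed $\theta$. For some draw, at least half of its members have error at most $\theta/2$. These members have distinct sign vectors, so the family has at most $2^{N+1}$ members. Let $\mathcal F_\theta$ be a maximal such family.
\end{proof}

The next proof sparsifies a vector by random rounding, in the spirit of Maurey \cite{Pis}.

\begin{lemma}\label{l:piece}
Let $L=\lceil8c\rceil$. For every $f\in\mathcal F$ there is a set $\mathcal Q_f$ of at most $\exp(d^{4/5})$ polynomial maps $\R^d\to\R^d$ of degree at most $L$, including the zero map, with the following property. If $n\le m$ and $w_1,\ldots,w_n\in\Omega$ satisfy $|\ip{\hat w_i,\hat w_j}|\le1/2$ for $i\ne j$, then there are $Q_j\in\mathcal Q_f$ with
\[
\sum_j\|P_f(w_j)-Q_j(w_j)\|^2\le Cm/d .
\]
\end{lemma}

\begin{proof}
Let $k=\lceil4\log_2m\rceil$, and write
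\[
\sigma'(\ip{w,x})=\sum_{l\le k}c_l(w)\sqrt{N_l}\,G_l(\ip{\hat w,x})+\zeta_w(x),
\]
where $\zeta_w$ contains the degrees above $k$. Both $|c_l(w)|$ and $\|\zeta_w\|_{L^2}$ are at most $M$. Applying \eqref{eq:FH} to $F(x)=f(x)x$ gives
\begin{equation}\label{eq:split}
\frac{P_f(w)}{\sqrt m}=\sum_{l\le k}c_l(w)Y_l(\hat w,\ldots,\hat w)+r(w),\qquad r(w)=\E_xf(x)\zeta_w(x)x .
\end{equation}
Here $Y_l$ is the $\R^d$-valued tensor that represents $F_l/\sqrt{N_l}$. It depends only on $f$. Since $\E\|F_l\|^2\le1$ and $N_l\ge\binom dl$, we have $\|Y_l\|^2\le\prod_{i=0}^{l-1}\frac{d+2i}{d-i}\le2$.

\emph{Degrees above $k$.} Let $r_j^\perp$ be the component of $r(w_j)$ orthogonal to $w_j$. We claim that $\sum_j\|r_j^\perp\|^2\le C/d$. By duality and $|f|\le1$, it suffices to show that
\begin{equation}\label{eq:tail}
\E_x\Big(\sum_j\zeta_{w_j}(x)\ip{v_j,x}\Big)^2\le\frac Cd\sum_j\|v_j\|^2\qquad\text{whenever }v_j\perp w_j .
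\end{equation}
Conditioning on $\ip{w_j,x}$ bounds the $j$th diagonal term by $M^2\|v_j\|^2/(d-1)$.

For $i\ne j$ let $\Sigma=\E_x\zeta_{w_i}(x)\zeta_{w_j}(x)xx^T$. Consider the four numbers $\tr\Sigma$, $\hat w_i^T\Sigma\hat w_i$, $\hat w_i^T\Sigma\hat w_j$ and $\hat w_j^T\Sigma\hat w_j$. Each is the inner product of a function of $\ip{\hat w_i,x}$ with a function of $\ip{\hat w_j,x}$. Both functions have norm at most $M$, and one has no component of degree below $k$. By \eqref{eq:FH} and \eqref{eq:decay}, the four numbers are $O(m^{-2})$. By symmetry, $\Sigma$ preserves the plane spanned by $w_i,w_j$ and is scalar on its orthogonal complement. Since $|\ip{\hat w_i,\hat w_j}|\le1/2$, it follows that $\|\Sigma\|_\op\le Cm^{-2}$. The off-diagonal terms thus contribute at most $\frac Cm\sum_j\|v_j\|^2$, which proves \eqref{eq:tail}.

\emph{Degrees up to $k$.} Fix $w\in\Omega$. Round each coordinate of $\hat w$, independently and without bias, to one of the two nearest multiples of $d^{-1/4}$. Let $z_1,\ldots,z_k$ be independent copies of the result. Then $\hat w-z_i$ has second moment matrix at most $d^{-1/2}\mathrm{Id}$, and $z_i$ has second moment matrix at most $(1+d^{-1/2})\mathrm{Id}$. Also $\E\|z_i\|_1=\|\hat w\|_1\le\sqrt d$. By multilinearity,
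\[
Y_l(\hat w,\ldots,\hat w)=\sum_{I\subseteq[l]}Y_l\big((\hat w-z_i)_{i\in I},(z_i)_{i\in[l]\setminus I}\big).
\]
The arguments of each term are independent. Its second moment is therefore at most $\|Y_l\|^2d^{-|I|/2}(1+d^{-1/2})^k\le4d^{-|I|/2}$. The terms with $|I|>L$ contribute to $P_f(w)$ a vector of expected norm at most
\[
Ck\sqrt m\sum_{s>L}(kd^{-1/4})^s=o(1/m).
\]
By Markov's inequality, we can fix $z_1,\ldots,z_k$ for which this vector has norm at most $1/m$ and $\sum_i\|d^{1/4}z_i\|_1\le3kd^{3/4}$. The last condition leaves at most $(2kd+1)^{3kd^{3/4}}$ possible tuples. Consider the polynomial map
\[
Q(v)=\lambda_1v+\sqrt m\sum_{l\le k}c_l\sum_{I\subseteq[l],\,|I|\le L}Y_l\big((\lambda_2v-z_i)_{i\in I},(z_i)_{i\in[l]\setminus I}\big).
\]
Choose $c_l=c_l(w)$ and $\lambda_2=1/\|w\|$, and let $\lambda_1w$ be the component of $\sqrt m\,r(w)$ along $w$. These $k+3$ parameters are bounded by $m$. Near these values, $Q(w)$ is $e^{O(\log^2d)}$-Lipschitz in the parameters. Rounding them to multiples of $e^{-\log^3d}$ thus changes $Q(w)$ by at most $1/m$.

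Let $\mathcal Q_f$ consist of all maps obtained in this way, together with zero. Its size is $\exp(\tilde O(d^{3/4}))$. By \eqref{eq:split}, for each $j$ it contains a map $Q_j$ with $\|P_f(w_j)-Q_j(w_j)\|\le\sqrt m\,\|r_j^\perp\|+2/m$.
\end{proof}

The following bound does not depend on the coefficients of the polynomial. This is what allows the population gradients to be very large.

\begin{lemma}\label{l:bezout}
Let $P:\R^d\to\R^k$ be a polynomial map of degree at most $L$, where $k\le d$, and let $0<\delta\le1$. Define
\[
\Xi_P(z,\gamma)=\max_{w\in\R^d}\Big[\ip{\gamma,P(w)}-\|P(w)\|^2-\frac{\|w-z\|^2}{2\delta^2}\Big].
\]
For independent standard Gaussian vectors $z\in\R^d$ and $\gamma\in\R^k$, we have $\E\, e^{\Xi_P(z,\gamma)}\le e^{5L\sqrt\delta\,d}$.
\end{lemma}

\begin{proof}
The first two terms sum to at most $\|\gamma\|^2/4$, so the maximum is attained. At a maximizer $w$, put $\xi=\gamma-P(w)$. Stationarity gives $w-z=s(w,\xi)$, where
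\[
s(w,\xi)=\delta^2DP(w)^T(\xi-P(w))
\]
has degree at most $2L$. So $(z,\gamma)$ is the image of $(w,\xi)$ under the map $\Theta=(w-s,\ \xi+P)$. At this preimage, $\exp(\Xi_P(z,\gamma)-\|z\|^2/2-\|\gamma\|^2/2)$ equals
\[
\phi(w,\xi)=\exp\Big(-\tfrac12\big(\|w-s\|^2+\|s\|^2/\delta^2+\|\xi\|^2+\|P\|^2\big)\Big).
\]
The area formula gives $\E\, e^{\Xi_P}\le(2\pi)^{-(d+k)/2}\int\phi\,|\det D\Theta|$.

The determinant is linear in each row, so
\[
|\det D\Theta|\le\sum_{I\subseteq[d],\,R\subseteq[k]}|\det D\Theta_{I,R}|,\qquad\Theta_{I,R}=(w_{I^c},\,s_I,\,\xi_{R^c},\,P_R).
\]
If $|R|>|I|$, then more than $d$ components of $\Theta_{I,R}$ depend on $w$ alone, and its determinant vanishes. In all cases, B\'ezout's theorem shows that every point has at most $(2L)^{|I|+|R|}$ preimages under $\Theta_{I,R}$ at which the determinant is nonzero. The inequality $(w_i-s_i)^2+s_i^2/\delta^2\ge w_i^2/(1+\delta^2)$ gives
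\[
\phi\le\exp\Big(-\frac12\Big(\frac{\|w_{I^c}\|^2}{1+\delta^2}+\frac{\|s_I\|^2}{\delta^2}+\|\xi_{R^c}\|^2+\|P_R\|^2\Big)\Big).
\]
The right side is a Gaussian function of $\Theta_{I,R}$. For $|R|\le|I|$, the area formula therefore yields
\[
(2\pi)^{-\frac{d+k}2}\int\phi\,|\det D\Theta_{I,R}|\le(2L)^{|I|+|R|}(1+\delta^2)^{d/2}\delta^{|I|}\le(1+\delta^2)^{d/2}(2L\sqrt\delta)^{|I|+|R|}.
\]
Summing over $I$ and $R$ gives at most $(1+\delta^2)^{d/2}(1+2L\sqrt\delta)^{2d}\le e^{5L\sqrt\delta\,d}$.
\end{proof}

\subsection{The gradient near the initialization -- proof of Theorem \ref{t:land}}

For each admissible pair we correct the vector $V$ of Lemma \ref{l:V}, so that it still approximately interpolates the labels. Let $\theta=\rho^{1/3}$, so that $\kappa\le\theta^3$. We may assume that $w_j=\omega_j$ for $j\notin J$.

W.h.p.\ all $\omega_j$ have norm $(1+o(1))\sqrt d$ and pairwise cosines $o(1)$. Since $\rho\le1/10$, every admissible $W$ then satisfies the assumption of Lemma \ref{l:piece}. Also w.h.p., $\|\gamma_j\|\le\sqrt d$ for all $j$, so that $\|V^0\|^2\le Cm$, and $\|V-V^0\|^2\le\theta m$. We work on these events.

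\paragraph{Step 1: population gradients are not aligned with $V^0$.}
For an admissible pair and $f\in\mathcal F$, let $A_f=m\,\E_xf(x)\Psi_W^J(x)$. For $j\in J$, its $j$th block is $\sqrt{m/n}\,P_f(w_j)$. We claim that w.h.p., for all admissible pairs and all $f$,
\begin{equation}\label{eq:offset}
\ip{V^0,A_f}-2\|A_f\|^2\le C\theta m .
\end{equation}

For a polynomial map $Q$, let $Q^E$ be the projection of $\beta\sqrt d\,Q$ to $E$. Apply Lemma \ref{l:bezout} with $\delta=\theta^2$ to the independent pairs $(\omega_j,\gamma_j)$. The deterministic set $\bigcup_{f'\in\mathcal F_\theta}\mathcal Q_{f'}^n$ contains at most $\exp(Cm/\theta^2+nd^{4/5})$ tuples. By Markov's inequality and a union bound, with probability at least $1-e^{-m}$, all of them satisfy
\[
\sum_j\Xi_{Q_j^E}(\omega_j,\gamma_j)\le5L\theta nd+Cm/\theta^2+nd^{4/5}+m\le C\theta nd .
\]

Given $f$ and $(J,W)$, Lemmas \ref{l:net} and \ref{l:piece} provide such a tuple, with $Q_j=0$ for $j\notin J$, for which $A'=\sqrt{m/n}\,(Q_j(w_j))_j$ satisfies
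\[
\|A_f-A'\|\le(\theta+C\sqrt\kappa)\sqrt m\le C\theta\sqrt m .
\]
The projection to $E$ of the $j$th block of $A'$ is $\frac{\sqrt\kappa}\beta Q_j^E(w_j)$. By the definition of $\Xi$,
\[
\ip{V^0,A'}-\|A'\|^2\le\frac\kappa{\beta^2}\sum_j\Big(\Xi_{Q_j^E}(\omega_j,\gamma_j)+\frac{\rho^2d}{2\delta^2}\Big)\le C\theta m .
\]
The last two displays imply \eqref{eq:offset}.

\paragraph{Step 2: correcting $V$.}
Fix an admissible pair. The closure of $\{A_f:f\in\mathcal F\}$ is compact and convex. Let $A^*$ maximize $\ip{V^0,A}-2\|A\|^2$ over it. Optimality and \eqref{eq:offset} give, for every $f$,
\[
\ip{V^0-4A^*,A_f}\le\ip{V^0-4A^*,A^*}\le C\theta m-2\|A^*\|^2 .
\]
Let $U$ be $V^0-4A^*$ with the blocks outside $J$ replaced by zero. Taking $f=0$ shows that $\|A^*\|^2\le C\theta m$. The blocks of $V^0$ outside $J$ have total squared norm at most $C\rho m$. Taking also $f(x)=\mathrm{sign}\ip{U,\Psi_W(x)}$, we conclude that
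\begin{equation}\label{eq:U}
\|U-V\|\le C\sqrt{\theta m},\qquad\E_x|\ip{U,\Psi_W(x)}|\le C\theta .
\end{equation}

\paragraph{Step 3: from the population to the sample.}
Let $\mathcal G$ be the deterministic class of all functions $\phi=\ip{U_1,\Psi_{W_1}}-\ip{U_2,\Psi_{W_2}}$ that satisfy the following conditions:
\begin{itemize}
\item $\|U_2\|\le C\sqrt m$ and $\|U_1-U_2\|\le C\sqrt{\theta m}$;
\item corresponding neurons of $W_1$ and $W_2$ lie in $\Omega$ and are within distance $\rho\sqrt d$.
\end{itemize}
For independent uniform signs $s_i$, let $R(w)=\sum_is_i\psi(w,x_i)$. By Cauchy--Schwarz, every $\phi\in\mathcal G$ satisfies
\[
\sum_is_i\phi(x_i)\le\|U_1-U_2\|\sup_{w}\|R(w)\|+\|U_2\|\sup_{w,w'}\|R(w)-R(w')\|,
\]
where $w,w'\in\Omega$ and $\|w-w'\|\le\rho\sqrt d$. Define
\[
Z=\sup_{\phi\in\mathcal G}\Big(\sum_i|\phi(x_i)|-m\,\E_x|\phi(x)|\Big)\ge0 .
\]
Symmetrization, contraction and Lemma \ref{l:rad} give $\E Z\le C(\sqrt\theta+\rho^{1/7})m\le C\rho^{1/7}m$.

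By \eqref{eq:U}, the function $\ip{U,\Psi_W}-\ip{V,\Psi_\omega}$ belongs to $\mathcal G$, and
\[
\sum_i|\ip{U,\Psi_W(x_i)}-y_i|\le\sum_i|\ip{V,\Psi_\omega(x_i)}-y_i|+m\,\E_x|\ip{V,\Psi_\omega(x)}|+C\theta m+Z .
\]
The right side does not depend on $(J,W)$. By Lemma \ref{l:V}, its expectation is at most $C\rho^{1/7}m$. So it is at most $\rho^{1/14}m$, except with probability $C\rho^{1/14}$. Since $U$ vanishes outside $J$, we then have
\[
\Big\langle U,\sum_i\alpha_iy_i\Psi_W^J(x_i)\Big\rangle\ge\sum_i\alpha_i-\rho^{1/14}m\qquad\text{for all }\alpha\in[0,1]^m .
\]
The theorem follows because $\|U\|\le C\sqrt m$. \qed

\subsection{Uniform bounds for random points}

It remains to prove two estimates, both by standard net arguments. Here $x_1,\ldots,x_N$ are independent uniform points in $\sph$, with $m\le N\le m^2$.

\begin{lemma}\label{l:slab}
With probability at least $1-2e^{-d}$, the following holds for every slab $S=\{x:|\ip{e,x}-t|\le N^{-4}\}$ with $\|e\|=1$, and all coefficients $r_i\in[-1,1]$:
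\[
\Big\|\sum_{i:x_i\in S}r_ix_i\Big\|\le C\sqrt{d\log d}.
\]
\end{lemma}

\begin{proof}
On the sphere, every such slab is contained in one of $(CN^4)^{d+1}$ fixed slabs of half-width $3N^{-4}$. Each of these has measure at most $N^{-3}$, so it contains $3d$ or more points with probability at most $N^{-6d}$. Thus, except with probability $e^{-d}$, every slab contains at most $3d$ points.

By convexity, it remains to bound signed sums of at most $3d$ points. There are at most $(2N+1)^{3d}$ such sums. The inner product of each with a fixed unit vector is sub-Gaussian with variance proxy $3$. A union bound over the sums and over a $1/2$-net of $\sph$ finishes the proof.
\end{proof}

\begin{lemma}\label{l:rad}
Let $R(w)=\sum_{i\le N}s_i\psi(w,x_i)$, with independent uniform signs $s_i$. Then $\E\sup_{w\in\Omega}\|R(w)\|\le C\sqrt N$. Moreover, for $1/d\le\rho\le1$,
\[
\E\sup\big\{\|R(w)-R(w')\|:w,w'\in\Omega,\ \|w-w'\|\le\rho\sqrt d\big\}\le C\big(\rho^{1/7}\sqrt N+\sqrt d\log^2d\big).
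\]
\end{lemma}

\begin{proof}
Let $w,w'\in\Omega$ satisfy $\|w-w'\|\le\delta\sqrt d$, and put $D=\sigma'(\ip{w,x})-\sigma'(\ip{w',x})$. The density of $\ip{w,x}$ is bounded, and $\E\ip{w-w',x}^2\le\delta^2$. So, except with probability $C\delta^{2/3}$, the number $\ip{w,x}$ is more than $\delta^{2/3}$ away from every kink and within $\delta^{2/3}$ of $\ip{w',x}$. Hence $\E D^2\le C\delta^{2/3}$. By Cauchy--Schwarz, for every unit vector $v$ and every $k\ge2$,
\[
\E\big|D\sqrt d\,\ip{v,x}\big|^k\le C^kk!\,\delta^{1/3}.
\]

For $l\ge0$ let $\Omega_l$ be a $2^{-l}\sqrt d$-net of $\Omega$, of size at most $e^{C(l+1)d}$. Consider the pairs in $\Omega_l\cup\Omega_{l+1}$ at distance at most $4\cdot2^{-l}\sqrt d$. Bernstein's inequality and a $1/2$-net for $v$ bound the expected maximum of $\|R(w)-R(w')\|$ over these pairs by
\[
C\Big(2^{-l/6}\sqrt{(l+1)N}+(l+1)\sqrt d\Big).
\]
Chain from level $\lfloor\log_2(1/\rho)\rfloor$ to the first level with $2^{-l}\sqrt d\le N^{-4}$. The sum of these bounds is at most the claimed one.

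It remains to treat pairs with $\|w-w'\|\le N^{-4}$. For them, $|D|\le MN^{-4}$ outside $O(1)$ slabs of half-width $N^{-4}$. By Lemma \ref{l:slab}, they contribute at most $C\sqrt{d\log d}+CNe^{-d}$ in expectation. This proves the second claim.

For the first claim, take $\rho=1$. The same use of Bernstein's inequality gives $\E\max_{w\in\Omega_0}\|R(w)\|\le C\sqrt N$, and $\sqrt d\log^2d\le\sqrt N$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ad} R. Adamczak. A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. \emph{Electron. J. Probab.} 13, 2008.
\bibitem{AH} K. Atkinson and W. Han. \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer, 2012.
\bibitem{BBvH} A. Bandeira, M. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234, 2023. arXiv:2108.06312.
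\bibitem{BAM} S. Bombari, M. H. Amani and M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. arXiv:2205.10217.
\bibitem{BT} J. Bourgain and L. Tzafriri. Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis. \emph{Israel J. Math.} 57, 1987.
\bibitem{BELM} S. Bubeck, R. Eldan, Y. T. Lee and D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855.
\bibitem{COB} L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
\bibitem{D19} A. Daniely. Neural networks learning and memorization with (almost) no over-parameterization. arXiv:1911.09873.
\bibitem{D20} A. Daniely. Memorizing Gaussians with no over-parameterization via gradient descent on neural networks. arXiv:2003.12895.
\bibitem{Dud} R. M. Dudley. Central limit theorems for empirical measures. \emph{Ann. Probab.} 6, 1978.
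\bibitem{JGH} A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem{Lotz} M. Lotz. On the volume of tubular neighborhoods of real algebraic varieties. arXiv:1210.3742.
\bibitem{MZ} A. Montanari and Y. Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. arXiv:2007.12826.
\bibitem{Nov} A. Novikoff. On convergence proofs on perceptrons. \emph{Symposium on the Mathematical Theory of Automata}, 1962.
\bibitem{OS} S. Oymak and M. Soltanolkotabi. Towards moderate overparameterization: global convergence guarantees for training shallow neural networks. arXiv:1902.04674.
\bibitem{Pis} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem{SJL} M. Soltanolkotabi, A. Javanmard and J. D. Lee. Theoretical insights into the optimization landscape of over-parameterized shallow neural networks. \emph{IEEE Trans. Inform. Theory} 65, 2019.
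\bibitem{Song} C. Song, A. Ramezani-Kebrya, T. Pethick, A. Eftekhari and V. Cevher. Subquadratic overparameterization for shallow neural networks. arXiv:2111.01875.
\bibitem{Tsipory} M. Tsipory, O. Gaash, I. Harel, N. Srebro and D. Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775.
\bibitem{V} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
\bibitem{Wongkew} R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. \emph{Pacific J. Math.} 159, 1993.
\end{thebibliography}

\end{document}
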